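# Counting Non-dominated Points in Matroid Optimization with Ordinal Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** A matroid problem of rank $r$ with one sum objective and one ordinal objective with $K$ categories has $O(r^{K-1})$ non-dominated points. This worst-case bound holds whether the categories are compared ordinally or lexicographically. In experiments, however, the lexicographic non-dominated sets are much smaller. We determine the average size in both models.

For ordinal dominance we prove an exact identity: the mean number of non-dominated points over the $K!$ rankings of the categories is the same for all generic weights. On random instances the expected number is $\Theta(d^{K-1})$ for every matroid, where $d$ is the largest distance between two bases. For lexicographic dominance, on any matroid with $n$ elements and independent weights in $[0,1]$ of density at most $\phi$, the expected number is at most $(r+1)(9n\phi)^{1-2^{2-K}}$. The exponent is best possible for every $K$. Random spanning tree problems on complete graphs, among many others, have $\Theta(r^{2-2^{2-K}})$ lexicographically non-dominated points in expectation.

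## 1. Introduction

The size of the non-dominated set limits every exact method of multi-objective optimization. For spanning trees and matroids it can be exponential with only two sum objectives (Hamacher and Ruhe, 1994; Ehrgott, 1996). It is polynomial if the second objective merely places each element in one of a fixed number $K$ of ordered categories, such as "safe", "doubtful" and "unsafe" for the links of a network.

Such ordinal objectives were studied for shortest paths by Schäfer et al. (2020). Klamroth, Stiglmayr and Sudhoff (2023) combine them with a sum objective on a matroid of rank $r$. Their problem (MMPO) uses ordinal dominance, while (MMPCmin) and (MMPCmax) compare the numbers of elements per category lexicographically. They obtain the bound $O(r^{K-1})$ for all three non-dominated sets. Yet on their random test instances the lexicographic sets fall far behind the ordinal one as $r$ and $K$ grow. This raises the question of how large the three sets are on average, and whether they differ by more than a constant factor.

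For $K=2$ the three problems coincide. There are then at most $r+1$ non-dominated points, all of them supported (Gorski et al., 2023). Fukuda et al. (2025) extend the binary and the lexicographic problem to M-convex functions and enumerate the non-dominated set without filtering. The strongest probabilistic result that we know to apply is the smoothed bound $O(n^2\phi)$ of Beier et al. (2007). It holds for $n$ binary variables, one random sum objective with densities at most $\phi$, and an arbitrary real-valued second objective. Quadratic growth is attained by knapsack problems (Beier and Vöcking, 2004).

In this paper we answer the question for both dominance concepts. For (MMPO) we obtain an exact formula. For the lexicographic problems we improve the quadratic bound for every fixed $K$ and prove matching lower bounds. For spanning trees of complete graphs with random weights and categories, the expected sizes have the following orders.

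| | $K=2$ | $K=3$ | $K=4$ | $K=5$ | fixed $K$ |
|---|---|---|---|---|---|
| ordinal | $r$ | $r^2$ | $r^3$ | $r^4$ | $r^{K-1}$ |
| lexicographic | $r$ | $r^{3/2}$ | $r^{7/4}$ | $r^{15/8}$ | $r^{2-2^{2-K}}$ |

Several ideas come from earlier work. Kabluchko et al. (2017) derive distribution-free formulas for random walks by counting chambers of reflection arrangements, and our identity follows this pattern. Goyal and Rademacher (2011) use symmetry and supported solutions for lower bounds on Pareto sets. Our upper bound uses the method of Beier et al. (2007) of revealing all weights but one. We add a matroid exchange argument that takes a square root for each additional category.

Section 2 collects definitions and known results. The ordinal problem is treated in Section 3. The upper bound for the lexicographic problems is proved in Section 4, and the lower bounds follow in Section 5. Section 6 compares the exact formula with published data, and Section 7 concludes.

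## 2. Preliminaries

We first recall the tools from matroid theory, then the optimization problems, and finally the random models.

### 2.1. Matroid Theory

Let $\mathcal M$ be a matroid on a set $E$ of $n$ elements, with rank function $\operatorname{rk}$ and rank $r\ge1$. We write $B-e+f$ for $(B\setminus\{e\})\cup\{f\}$. The following results are used without proof.

- **(M1)** (Edmonds, 1970.) Let $\mathcal L$ be a laminar family of subsets of $E$ with integer bounds $b_A$, $A\in\mathcal L$. Let $x$ be a convex combination of incidence vectors of bases with $x(A)\le b_A$ for all $A\in\mathcal L$. Then $x$ is a convex combination of incidence vectors of bases that all satisfy these bounds. This is the matroid intersection polytope theorem for $\mathcal M$ and a laminar matroid.
- **(M2)** (Murota, 2003, Theorem 6.13, aggregation.) Let $P_1,\dots,P_m$ partition $E$, let $w\in\mathbb R^E$, and let $\omega(u)$ be the least weight of a basis $B$ with $|B\cap P_i|=u_i$ for all $i$, or $\infty$ if there is none. If $\omega(u),\omega(v)<\infty$ and $u_i>v_i$, then there is $j$ with $u_j<v_j$ and
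$$\omega(u)+\omega(v)\ge\omega(u-\chi_i+\chi_j)+\omega(v+\chi_i-\chi_j),$$
where $\chi_i$ is the $i$-th unit vector.
- **(M3)** (Brualdi, 1969.) For bases $B,B'$ there is a bijection $\pi:B\setminus B'\to B'\setminus B$ such that every $B-e+\pi(e)$ is a basis.
- **(M4)** (Rado, 1942.) Let $P_1,\dots,P_m$ partition $E$, and let $u$ be a non-negative integer vector with sum $r$. A basis with $|B\cap P_i|=u_i$ for all $i$ exists if and only if $\sum_{i\in I}u_i\le\operatorname{rk}(\bigcup_{i\in I}P_i)$ for all $I$.

The *diameter* of $\mathcal M$ is $d:=\max|B_1\setminus B_2|$, taken over pairs of bases. For a maximizing pair, restrict $\mathcal M$ to $B_1\cup B_2$ and contract $B_1\cap B_2$. We denote the resulting minor by $\mathcal N$. It has rank $d$, and its ground set is the union of two disjoint bases.

*Thresholds.* For $y\in\mathbb R^E$ with distinct entries, let $B(y)$ be the basis of minimum $y$-weight, and put
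$$\theta_e(y):=\inf\{t: e\text{ is spanned by }\{f\ne e:y(f)\le t\}\}.$$
This value does not depend on $y(e)$. By the greedy algorithm, $e\in B(y)$ if and only if $y(e)<\theta_e(y)$. If $e\notin B(y)$ is not a loop, then $\theta_e(y)$ is the largest value $y(f)$ for which $f\in B(y)$ and $B(y)-f+e$ is a basis.

*Random Subsets.* Let $S_x\subseteq E$ contain each element independently with probability $x$, and let $g(x):=\mathbb E\operatorname{rk}(S_x)$. Differentiating with respect to each element's probability gives
$$g'(x)=\sum_{e\in E}\Pr(e\text{ is not spanned by }S_x-e).$$
Thus $g$ is concave and $0\le g'\le n$. The next estimate is standard in matroid sampling, cf. Karger (1998).

**Lemma 1.** *If $\mathcal M$ has $m$ disjoint bases, then $(1-x)g'(x)\ge m(r-g(x))$ and $g(x)\ge r(1-(1-x)^m)$.*

*Proof.* The expected number of elements not spanned by $S_x$ is $(1-x)g'(x)$. Every basis contains at least $r-\operatorname{rk}(S_x)$ of them. This proves the first inequality, which says that $(r-g(x))/(1-x)^m$ is non-increasing. The second follows. ∎

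### 2.2. Multi-objective Optimization

The ground set is partitioned into possibly empty categories $E_1,\dots,E_K$, listed from best to worst, where $K\ge2$. The *counting vector* of a basis has the entries $c_i(B):=|B\cap E_i|$. The sum objective $w:E\to\mathbb R_{\ge0}$ is minimized. We assume that $w$ is *generic*, meaning that no two bases have the same weight. Efficient bases then correspond bijectively to non-dominated points.

*Ordinal Optimality.* A basis $B'$ is ordinally at least as good as $B$ if its sorted list of categories is componentwise at least as good. Equivalently,
$$\sum_{i\ge k}c_i(B')\le\sum_{i\ge k}c_i(B)\qquad(k=2,\dots,K).\tag{1}$$
Hence $B$ is efficient for (MMPO) exactly if it is the cheapest basis $B'$ satisfying (1). The non-dominated set is denoted by $Y^O$.

*Lexicographic Optimality.* The second objective of (MMPCmin) is to minimize $(c_K,\dots,c_1)$ lexicographically. That of (MMPCmax) is to maximize $(c_1,\dots,c_K)$ lexicographically. To treat both at once, put $s:=1$ and $A_k:=E_{K+1-k}$ for (MMPCmin), and put $s:=-1$ and $A_k:=E_k$ for (MMPCmax). The *key* of a basis is
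$$\ell(B):=s\cdot(|B\cap A_1|,\dots,|B\cap A_{K-1}|).$$
Then $B$ is efficient exactly if it is the cheapest basis $B'$ with $\ell(B')\le_{\rm lex}\ell(B)$. We write $Y^L$ for the non-dominated set. All statements about $Y^L$ hold for both problems.

### 2.3. Random Instances

In a *$\phi$-smooth instance*, where $\phi\ge1$, the matroid and the categories are arbitrary. The weights are independent, and each has a density on $[0,1]$ bounded by $\phi$.

In the *random instance* on $\mathcal M$, all weights are uniform on $[0,1]$, all categories are uniform on $\{1,\dots,K\}$, and all these choices are independent. This is the continuous version of the test model of Klamroth et al. (2023). Given its categories, a random instance is $1$-smooth.

In both models $w$ is almost surely generic. Throughout we put
$$\gamma:=2^{2-K},$$
and constants in asymptotic notation may depend on $K$.

## 3. Ordinal Non-dominated Sets

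The number $|Y^O|$ depends strongly on the weights. We show that this dependence disappears when we sum over all rankings of the categories.

### 3.1. Summation over All Rankings

For a permutation $\tau\in\mathfrak S_K$, let $Y^O_\tau$ be the non-dominated set of (MMPO) when the categories are ranked $E_{\tau(1)},\dots,E_{\tau(K)}$ from best to worst. Let $C_\tau$ be the set of counting vectors of bases after the categories in each cycle of $\tau$ have been merged into one. Note that $C_\tau$ does not involve $w$.

We need the following consequence of linear programming duality.

**Lemma 2.** *For a laminar family $\mathcal L$ and a basis $B$, the following are equivalent.*

1. *$B$ is the cheapest basis $B'$ with $|B'\cap A|\le|B\cap A|$ for all $A\in\mathcal L$.*
2. *There are numbers $\mu_A>0$ such that $B$ is the unique basis minimizing $w(B')+\sum_{A\in\mathcal L}\mu_A|B'\cap A|$.*

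*Proof.* The second statement clearly implies the first. Suppose that the first holds and the second fails. Then the system
$$\mu_0>0,\quad\mu_A>0,\quad\mu_0\bigl(w(B')-w(B)\bigr)+\sum_A\mu_A\bigl(|B'\cap A|-|B\cap A|\bigr)>0\quad(B'\ne B)$$
has no solution. Gordan's theorem yields a convex combination $x$ of incidence vectors of bases other than $B$ such that $w^\top x\le w(B)$ and $x(A)\le|B\cap A|$ for all $A\in\mathcal L$.

By (M1), $x$ is also a convex combination of bases satisfying these bounds. All such bases except $B$ are more expensive than $B$, so $x$ is the incidence vector of $B$. But a vertex of the unit cube is not a convex combination of other vertices. ∎

We also use a theorem of Zaslavsky (1977). For a finite hyperplane arrangement and an open convex set $P$, the number of chambers meeting $P$ equals the sum of the absolute Möbius values of the flats meeting $P$.

For the hyperplanes $p_i=p_j$ in $\mathbb R^K$, the absolute Möbius value of a flat is the number of permutations having this flat as their fixed space; see Dorpalen-Barry et al. (2019, equation (10)). Consequently,
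$$|\{\tau:P\text{ meets }\{p_{\tau(1)}<\dots<p_{\tau(K)}\}\}|=|\{\tau:P\text{ meets }\operatorname{Fix}(\tau)\}|,\tag{2}$$
where $\operatorname{Fix}(\tau)$ consists of the vectors that are constant on each cycle of $\tau$.

**Theorem 3.** *For every matroid, every partition into $K$ categories and every generic $w$,*
$$\sum_{\tau\in\mathfrak S_K}|Y^O_\tau|=\sum_{\tau\in\mathfrak S_K}|C_\tau|.$$

*Proof.* For a basis $B$, let $P_B$ be the set of $p\in\mathbb R^K$ for which $B$ is the unique minimizer of $w+p^\top c$. This possibly empty set is open and convex. It is invariant under adding a constant to all coordinates.

Apply Lemma 2 to the chain of sets $E_{\tau(k)}\cup\dots\cup E_{\tau(K)}$, $k=2,\dots,K$. By (1), $B$ is efficient for the ranking $\tau$ if and only if $P_B$ meets the chamber $p_{\tau(1)}<\dots<p_{\tau(K)}$.

Next apply Lemma 2 to the partition of $E$ obtained by merging along the cycles of $\tau$. All bases have the same size, so the inequalities in its first statement are equations. Hence $P_B$ meets $\operatorname{Fix}(\tau)$ if and only if $B$ is the cheapest basis with its merged counting vector. There are exactly $|C_\tau|$ such bases.

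The result follows by summing (2) over all sets $P_B$. ∎

Let $\left[{K\atop j}\right]$ be the unsigned Stirling number of the first kind, which counts the permutations with $j$ cycles. Define
$$T(r,K):=\frac1{K!}\sum_{j=1}^K\left[{K\atop j}\right]\binom{r+j-1}{j-1}.$$

**Corollary 4.** *The mean of $|Y^O_\tau|$ over all rankings is at most $T(r,K)$. Equality holds if and only if every category contains a basis.*

*Proof.* If $\tau$ has $j$ cycles, then $C_\tau$ consists of non-negative integer vectors of length $j$ and sum $r$. There are $\binom{r+j-1}{j-1}$ such vectors. If every category contains a basis, all of them occur by (M4). Otherwise one of the vectors $r\chi_i$ is missing from $C_{\rm id}$. ∎

**Example 5.** We have $T(r,2)=(r+2)/2$ and $T(r,3)=(r^2+9r+12)/12$. Moreover, $T(1,K)=1+\frac12+\dots+\frac1K$. In rank one, Corollary 4 is thus the classical formula for the mean number of records in a permutation.

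### 3.2. Consequences for Random Instances

**Corollary 6.** *The random instance on any matroid of diameter $d\ge1$ satisfies*
$$\mathbb E|Y^O|=\frac1{K!}\sum_{\tau\in\mathfrak S_K}\mathbb E|C_\tau|=\Theta(d^{K-1}).$$
*For the complete graph on $r+1$ nodes, $\mathbb E|Y^O|=T(r,K)-o(1)$, which is asymptotic to $r^{K-1}/(K!\,(K-1)!)$.*

*Proof.* All numbers $|Y^O_\tau|$ have the same distribution, so the equation follows from Theorem 3. Each entry of a counting vector takes at most $d+1$ values. Hence $|C_\tau|\le(d+1)^{K-1}$.

For the lower bound we may assume that $d$ is large. It suffices to find $\Omega(d^{K-1})$ counting vectors in the minor $\mathcal N$. Let $I$ be a non-empty proper subset of the categories, and put $x:=|I|/K$. By Lemma 1, the elements of $\mathcal N$ with a category in $I$ have expected rank at least
$$d(2x-x^2)\ge dx+\frac d{2K}.$$
Changing the category of one element changes this rank by at most one. By the bounded differences inequality, with probability at least $1-2^K\exp(-d/(16K^2))$ the rank is at least $dx+d/(4K)$ for all $I$ simultaneously.

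In that case (M4) shows that every integer vector $u$ with sum $d$ and $|u_i-d/K|\le d/(4K^2)$ for all $i$ is a counting vector of $\mathcal N$. There are $\Omega(d^{K-1})$ such vectors.

In a complete graph, every category contains a spanning tree except with probability exponentially small in $r$. The last claim follows from Corollary 4. ∎

## 4. Lexicographic Non-dominated Sets

We build the lexicographic efficient set one category at a time and estimate its growth in each step.

### 4.1. Records and Their Interrelation

For $0\le k\le K-1$, let $\ell^k(B)$ consist of the first $k$ entries of the key. We call $B$ a *$k$-record* if it is the cheapest basis $B'$ with $\ell^k(B')\le_{\rm lex}\ell^k(B)$. The sets $R_k$ of $k$-records satisfy
$$R_0\subseteq R_1\subseteq\dots\subseteq R_{K-1}.$$
Here $R_0$ contains only the cheapest basis, $|R_1|\le r+1$, and $R_{K-1}$ is the efficient set. Let $R_k(W)$ be the set of $k$-records of weight at most $W$.

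The following bound is that of Beier et al. (2007). We repeat their argument because we need the dependence on $W$.

**Lemma 7.** *In a $\phi$-smooth instance, $\mathbb E|R_k(W)|\le1+n\phi W$.*

*Proof.* Order the bases by their keys, breaking ties independently of $w$. Call a basis a *leader* if it is cheaper than all its predecessors. Every record is a leader.

Fix $t$ and $\varepsilon>0$. Suppose that there are consecutive leaders $B,B'$ with $w(B')\le t<w(B)\le t+\varepsilon$, and choose $e\in B\setminus B'$. Then $B'$ is the first basis that avoids $e$ and has weight at most $t$. Moreover, $B$ is the cheapest predecessor of $B'$ containing $e$. For given $e$, neither description depends on $w(e)$. Thus $w(e)$ must lie in an interval of length $\varepsilon$ determined by the other weights. The event therefore has probability at most $n\phi\varepsilon$.

Sum over the $\lceil W/\varepsilon\rceil$ multiples $t$ of $\varepsilon$ in $[0,W)$. As $\varepsilon\to0$, every leader of weight at most $W$ except the cheapest is eventually counted. Fatou's lemma gives the claim. ∎

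For $B\in R_k$ with $k\le K-2$ and $j\in\mathbb Z$, put
$$h_B(j):=\min\{w(B'):\ell^k(B')=\ell^k(B),\ \ell_{k+1}(B')=\ell_{k+1}(B)-j\}.$$
Apply (M2) to the partition into $A_1,\dots,A_{k+1}$ and the remaining elements. It shows that $h_B$ is finite on an interval of integers and convex there. Its unique minimizer is $j=0$. Hence the finite increments $\delta_B(j):=h_B(j)-h_B(j-1)$, $j\ge1$, are positive and non-decreasing.

An element $e\notin B$ is *$\varepsilon$-close* to the $k$-record $B$ if some basis $B'\ni e$ satisfies $\ell^k(B')=\ell^k(B)$ and $w(B')\le w(B)+\varepsilon$. Let $N_{k,\varepsilon}(B)$ be the number of these elements.

**Lemma 8.** *For $k\le K-2$ and $\varepsilon>0$,*
$$|R_{k+1}(W)|\le|R_k(W)|+\frac W\varepsilon+\sum_{B\in R_k(W)}N_{k,\varepsilon}(B).$$

*Proof.* Let $\hat B\in R_{k+1}(W)\setminus R_k$, and let $B$ be the cheapest basis with $\ell^k(B)=\ell^k(\hat B)$. Every basis with a smaller value of $\ell^k$ is more expensive than $\hat B$, so $B\in R_k(W)$. Since $B$ is cheaper than the $(k+1)$-record $\hat B$, we have $w(\hat B)=h_B(j)$ for some $j\ge1$. The pair $(B,j)$ determines $\hat B$. We count these pairs according to the size of $\delta_B(j)$.

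*Large increments.* The values of $\ell^{k+1}$ belonging to $j$ and $j-1$ are consecutive in the lexicographic order. A $(k+1)$-record whose value of $\ell^{k+1}$ is at most the former has weight at least $h_B(j)$. One whose value is at least the latter has weight at most $h_B(j-1)$.

So no $(k+1)$-record has its weight strictly between these two numbers. The intervals $(h_B(j-1),h_B(j)]\subseteq[0,W]$ belonging to different $\hat B$ are therefore disjoint. At most $W/\varepsilon$ of them are longer than $\varepsilon$.

*Small increments.* Fix $B$, and suppose that exactly $J\ge1$ of its increments $\delta_B(j)$, $j\ge1$, are at most $\varepsilon$. We show that $J\le N_{k,\varepsilon}(B)$.

Let $B^*$ attain $h_B(J)$. By convexity, $B^*$ minimizes $w+\varepsilon\ell_{k+1}$ among the bases that agree with $B$ in $\ell^k$. Put $F:=A_{k+1}\cup\dots\cup A_K$. The sets $B\cap F$ and $B^*\cap F$ have equal size, and their numbers of elements in $A_{k+1}$ differ by $J$. Hence there are at least $J$ elements $e\in(B^*\setminus B)\cap F$.

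For each such $e$, apply (M2) to the partition into $A_1,\dots,A_k$ and the singletons of $F$. We obtain an element $f\in(B\setminus B^*)\cap F$ and bases $B',B''$ that agree with $B$ in $\ell^k$ and satisfy
$$B'\cap F=(B\cap F)-f+e,\qquad B''\cap F=(B^*\cap F)-e+f,$$
$$w(B')+w(B'')\le w(B)+w(B^*).$$
Since $\ell_{k+1}(B'')\le\ell_{k+1}(B^*)+1$, the minimality of $B^*$ gives $w(B'')\ge w(B^*)-\varepsilon$. Thus $w(B')\le w(B)+\varepsilon$, and $e$ is $\varepsilon$-close to $B$. ∎

### 4.2. A Subquadratic Bound

A record remains a record when an element outside it is deleted. This allows us to take expectations in Lemma 8, although the records themselves depend on the weights.

**Theorem 9.** *In every $\phi$-smooth instance and for every $W\ge0$,*
$$\mathbb E|R_{K-1}(W)|\le(r+1)^\gamma\bigl(9(1+n\phi W)\bigr)^{1-\gamma}.$$
*In particular,*
$$\mathbb E|Y^L|\le(r+1)(9n\phi)^{1-2^{2-K}}.$$

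*Proof.* Let $a_k$ be the supremum of $\mathbb E|R_k(W)|$ over all $\phi$-smooth instances of rank $r$ with at most $n$ elements. Put $L:=1+n\phi W$. Then $a_1\le r+1$, and $a_k\le L$ by Lemma 7.

Consider one such instance and an element $e$ that is not a coloop. Reveal all weights except $w(e)$. This determines the $k$-records of the deletion $\mathcal M\setminus e$, which again has rank $r$.

If $e$ is $\varepsilon$-close to some $B\in R_k(W)$, then $B$ is one of these records and
$$w(B)<w(e)+\min\{w(B'-e):e\in B',\ \ell^k(B')=\ell^k(B)\}\le w(B)+\varepsilon.$$
For each $k$-record $B$ of $\mathcal M\setminus e$, this has conditional probability at most $\phi\varepsilon$. The expected number of $B\in R_k(W)$ to which $e$ is $\varepsilon$-close is thus at most $\phi\varepsilon a_k$. Coloops are never close, so Lemma 8 yields
$$a_{k+1}\le a_k+W/\varepsilon+n\phi\varepsilon a_k.$$
Taking the infimum over $\varepsilon$ gives
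$$a_{k+1}\le a_k+2\sqrt{n\phi Wa_k}\le3\sqrt{La_k},\qquad\text{that is,}\qquad\frac{a_{k+1}}{9L}\le\sqrt{\frac{a_k}{9L}}.$$
After $K-2$ steps we have $a_{K-1}\le a_1^\gamma(9L)^{1-\gamma}$. For the second claim take $W=r$ and use $1+n\phi r\le(r+1)n\phi$. ∎

### 4.3. Algorithmic Consequences

The basic algorithm of Klamroth et al. (2023) solves $\binom{r+K-1}{K-1}$ weighted matroid intersection problems. Their lexicographic variant and the method of Fukuda et al. (2025) exploit the total order to skip subproblems. Theorem 9 quantifies the gain for a simple method of this kind.

**Corollary 10.** *In a $\phi$-smooth instance, $Y^L$ can be computed by one run of the greedy algorithm and, in expectation, at most $(K-1)(r+1)(9n\phi)^{1-\gamma}$ weighted matroid intersections.*

*Proof.* The greedy algorithm finds $R_0$. Given $B\in R_k$, let $W_B$ be the least weight of a basis with a smaller value of $\ell^k$. This is the weight of the next more expensive $k$-record, or $\infty$ if there is none.

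The set $R_{k+1}$ consists of the bases attaining the values $h_B(j)<W_B$ with $B\in R_k$ and $j\ge0$. Each value $h_B(j)$ is found by intersecting $\mathcal M$ with a partition matroid. For each $B$, try $j=1,2,\dots$ until the first failure. This takes $|R_{k+1}|\le|Y^L|$ intersections in total for each of the $K-1$ values of $k$. ∎

## 5. Lower Bounds for the Lexicographic Problems

We now find many efficient bases by weighted sums in which each multiplier is roughly the geometric mean of the preceding one and $1/(n\phi)$.

### 5.1. Weighted Sum Scalarizations

For $\lambda\in\mathbb R^{K-1}$ put $\lambda_K:=0$ and $w_\lambda(e):=w(e)+s\lambda_k$ for $e\in A_k$. Then $w_\lambda(B)=w(B)+\lambda^\top\ell(B)$. For fixed $\lambda$, the basis $B_\lambda:=B(w_\lambda)$ is almost surely well defined. The *cell* $Z(B)$ is the set of all $\lambda$ for which $B$ is the unique minimizer of $w_\lambda$.

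The next two lemmas hold for $\phi$-smooth instances and, with $\phi=1$, for random instances.

**Lemma 11.** *If $\lambda_1\ge\dots\ge\lambda_{K-1}>0$, then*
$$\Pr(B_\lambda\text{ is not efficient})\le n\phi\sum_{k=1}^{K-2}\frac{\lambda_{k+1}^2}{\lambda_k}.$$

*Proof.* Condition on the categories. For $1\le k\le K-1$, let $y_k$ be the weight function belonging to $(\lambda_1,\dots,\lambda_k,0,\dots,0)$, and put $D_k:=|B_\lambda\setminus B(y_k)|$. The entries of $w_\lambda-y_k$ lie in an interval of length $\lambda_{k+1}$. This has two consequences.

First, every $e\in B_\lambda\setminus B(y_k)$ satisfies $0<y_k(e)-\theta_e(y_k)\le\lambda_{k+1}$. Since the threshold does not depend on $w(e)$, we get $\mathbb ED_k\le n\phi\lambda_{k+1}$.

Second, the $w_\lambda$-minimality of $B_\lambda$ gives $y_k(B_\lambda)-y_k(B(y_k))\le\lambda_{k+1}D_k$.

Clearly $B_\lambda$ is the cheapest basis with its key. Let $B'$ have a smaller key, with the first difference in position $k$. Then
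$$w(B')-w(B_\lambda)\ge\lambda_k+y_k(B')-y_k(B_\lambda)\ge\lambda_k-\lambda_{k+1}D_k.$$
So $B_\lambda$ is efficient unless $D_k\ge\lambda_k/\lambda_{k+1}$ for some $k\le K-2$. Markov's inequality completes the proof. ∎

**Lemma 12.** *Let $0<\rho\le1$, $\kappa:=\rho/(8K)$ and $z\ge2^{1/\gamma}$. Let $Q$ be the box of all $\lambda$ with*
$$\kappa z^{2^{1-k}}\le n\phi\lambda_k\le2\kappa z^{2^{1-k}}\qquad(k=1,\dots,K-1).$$
*If $\Pr(\operatorname{vol}Z(B_\lambda)\le V)\ge\rho$ for every $\lambda\in Q$, then*
$$\mathbb E|Y^L|\ge\frac{\rho}{2V}\Bigl(\frac{\kappa}{n\phi}\Bigr)^{K-1}z^{2-\gamma}.$$

*Proof.* Every $\lambda\in Q$ is non-increasing and satisfies $n\phi\lambda_{k+1}^2/\lambda_k\le4\kappa$. By Lemma 11, with probability at least $\rho/2$ the basis $B_\lambda$ is efficient and has a cell of volume at most $V$.

The set of $\lambda\in Q$ for which this happens therefore has expected volume at least $\rho\operatorname{vol}(Q)/2$. It is covered by at most $|Y^L|$ cells, each of volume at most $V$. Finally, $\operatorname{vol}Q=(\kappa/(n\phi))^{K-1}z^{2-\gamma}$, because $\sum_{k=1}^{K-1}2^{1-k}=2-\gamma$. ∎

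### 5.2. Smooth Instances

The bound of Theorem 9 has the correct dependence on each of $r$, $n$ and $\phi$.

**Theorem 13.** *Let $n\ge2r$, $\phi\ge1$ and $n\phi\le r^2$. There is a $\phi$-smooth instance on a partition matroid of rank $r$ with $n$ elements such that $\mathbb E|Y^L|=\Omega(r(n\phi)^{1-\gamma})$.*

*Proof.* We may assume that $r$ is large. Put $b:=\lfloor r/(K-1)\rfloor$ and $q:=\lfloor n/(2r)\rfloor$. For each $k\le K-1$ take $b$ blocks of *type $k$*. A basis selects one element from each block.

- A block of type $1$ has one element in $A_1$ and one in $A_K$, with weights uniform on $[0,1]$.
- A block of type $k\ge2$ has $q$ elements in $A_k$ and $q$ in $A_K$, with weights uniform on $[0,1/\phi]$.

Add coloops and loops with uniform weights to reach rank $r$ and size $n$.

For a block of type $k$, let $D$ be its least weight in $A_K$ minus its least weight in $A_k$. Then $B_\lambda$ selects from $A_k$ in this block exactly if $s\lambda_k<D$. Put $\psi_1:=1$ and $\psi_k:=q\phi$ for $k\ge2$. The two minima are independent, and each has density at least $\psi_k/2$ on $[0,1/(2\psi_k)]$. Hence $D$ has density at least $\psi_k/16$ on $[-1/(4\psi_k),1/(4\psi_k)]$.

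We use Lemma 12 with $\rho=1/2$ and $z=n\phi$. For $\lambda\in Q$ we have $\lambda_1\le1/8$ and
$$\lambda_k\le\frac1{8\sqrt{n\phi}}\le\frac r{8n\phi}\le\frac1{8\psi_k}\qquad(k\ge2).$$
Put $\eta_k:=16K/(b\psi_k)$, which is at most $1/(8\psi_k)$ for large $r$. Each of the two intervals of length $\eta_k$ adjacent to $s\lambda_k$ contains the value $D$ of some block of type $k$ with probability at least $1-(1-K/b)^b\ge1-\exp(-K)$.

With probability at least $1/2$ this holds for all $2(K-1)$ intervals. In that case
$$\operatorname{vol}Z(B_\lambda)\le V:=\prod_{k=1}^{K-1}2\eta_k=O\bigl(r^{-1}(n\phi)^{2-K}\bigr),$$
and Lemma 12 gives the claim. ∎

### 5.3. Random Instances

The same exponent arises without any special construction. The following lemma derives small cells from a condition on the function $g$ of Section 2.1.

**Lemma 14.** *Let $0<\sigma\le1/6$ and $0<\alpha\le1$ satisfy*
$$g'(3\sigma)-g'(1-3\sigma)\ge\alpha n,\tag{3}$$
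*and suppose that $\varepsilon:=16K/(\alpha n)\le\sigma$. Then, in the random instance, every $\lambda\in[0,\sigma]^{K-1}$ satisfies*
$$\Pr\bigl(\operatorname{vol}Z(B_\lambda)\le(2K\varepsilon)^{K-1}\bigr)\ge\frac{\alpha^2}{512K^{2K}}.$$

*Proof.* Let $u$ have independent entries uniform on $[0,1]$, and put $B:=B(u)$. A *cheap swap* is a pair $e\in B$, $f\notin B$ such that $B-e+f$ is a basis, $u(f)-u(e)\le\varepsilon$, and $u(e),u(f)\in[2\sigma,1-2\sigma]$. We first show that $K$ disjoint cheap swaps exist with probability at least $\alpha^2/512$.

*First moment.* Put $t_j:=2\sigma+j\varepsilon/2$ for $0\le j\le J$, where $J$ is maximal with $t_J\le1-2\sigma$. Let $\Delta_j:=g(t_j)-\frac12(g(t_{j-1})+g(t_{j+1}))$. By concavity and (3),
$$\sum_{j=1}^{J-1}\Delta_j=\frac{g(t_1)-g(t_0)}2-\frac{g(t_J)-g(t_{J-1})}2\ge\frac{\varepsilon\alpha n}4=4K.$$
Either the even or the odd indices contribute at least $2K$. For these indices, call the disjoint intervals $[t_{j-1},t_{j+1})$ *windows*.

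Let $S$ contain each element whose value lies in a window independently with probability $1/2$. For $u(e)$ in the window $[t,t+\varepsilon)$ define
$$u'(e):=t+\frac{u(e)-t}2+\frac\varepsilon2\,\mathbf 1[e\in S],$$
and put $u'(e):=u(e)$ for all other elements. The entries of $u'$ are again independent and uniform. Let $B':=B(u')$ and $\nu:=|B\setminus B'|$.

By the greedy algorithm, the window $[t_{j-1},t_{j+1})$ contributes $\frac12(g(t_{j+1})-g(t_{j-1}))$ to $\mathbb E|B\cap S|$. It contributes $g(t_{j+1})-g(t_j)$ to $\mathbb E|B'\cap S|$. The difference is $\Delta_j$, and therefore
$$\mathbb E\nu\ge\mathbb E|B\cap S|-\mathbb E|B'\cap S|\ge2K.$$

Round all values in a window down to its left end. This turns $u$ and $u'$ into the same weight function, for which both $B$ and $B'$ are minimal. None of the $\nu$ exchanges given by (M3) decreases the rounded weight of $B$, and their changes sum to zero. So each exchange takes place within one window, almost surely. We have found $\nu$ disjoint cheap swaps.

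*Second moment.* The entering element $f$ of a cheap swap satisfies $0<u(f)-\theta_f(u)\le\varepsilon$. For a given element this has probability at most $\varepsilon$.

If it holds for two elements $f$ and $f'$, then both lie outside $B$. The threshold of each is then unchanged when the other is deleted. The thresholds after these deletions depend on neither $u(f)$ nor $u(f')$, so the joint probability is at most $\varepsilon^2$. Hence
$$\mathbb E\nu^2\le n\varepsilon+(n\varepsilon)^2\le512K^2/\alpha^2.$$
The Paley–Zygmund inequality gives $\Pr(\nu\ge K)\ge(\mathbb E\nu)^2/(4\mathbb E\nu^2)\ge\alpha^2/512$.

*Revealing the categories.* The entries of $y:=w_\lambda$ are independent and have a common continuous distribution function $H$, which is strictly increasing on its support. On $[\sigma,1-\sigma]$ we have $H(t)=t-\frac sK\sum_k\lambda_k$. Thus $u:=H(y)$ has independent uniform entries and $B(u)=B_\lambda$. Elements with $u(e)\in[2\sigma,1-2\sigma]$ have $y(e)\in[\sigma,1-\sigma]$, and among them differences in $u$ and in $y$ agree.

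Condition on $y$, and suppose that there are disjoint cheap swaps $(e_i,f_i)$, $i=1,\dots,K$, chosen as a function of $y$. The categories are still independent. They are uniform for elements with $y(e)\in[\sigma,1-\sigma]$, because every category gives such a value the density $1$. With probability $K^{-2K}$ we therefore have $e_i\in A_i$ and $f_i\in A_{i+1}$ for all $i$, with indices modulo $K$.

In that case let $\lambda'\in Z(B_\lambda)$ and $\xi:=s(\lambda'-\lambda)$, with $\xi_K=0$. From $w_{\lambda'}(f_i)>w_{\lambda'}(e_i)$ we obtain $\xi_i-\xi_{i+1}<\varepsilon$ for all $i$ modulo $K$. Hence $|\xi_i|\le K\varepsilon$ for all $i$, which bounds the volume of the cell. ∎

**Theorem 15.** *Fix $K\ge2$ and $\beta>0$. Suppose that $\mathcal M$ satisfies one of the following conditions.*

*(a) Its diameter is at least $\beta n$.*

*(b) It has $m\ge2$ disjoint bases with $mr\ge\beta n$.*

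*Then the random instance on $\mathcal M$ satisfies*
$$\mathbb E|Y^L|=\Theta\bigl(r^{2-2^{2-K}}\bigr)\qquad\text{and}\qquad\mathbb E|Y^O|=\Theta(r^{K-1}),$$
*with constants depending only on $K$ and $\beta$.*

*Proof.* In case (a) we have $\beta n\le d\le r\le n$, and in case (b) we have $d=r$. The claim on $Y^O$ thus follows from Corollary 6. For $Y^L$ we may assume that $r$ is large.

*Lower bound.* Put $\sigma:=d/(12n)$ and $G:=g'(3\sigma)-g'(1-3\sigma)$. We verify (3) with $\alpha:=\beta/6$.

In case (a) we use the equation
$$\operatorname{rk}(S)+\operatorname{rk}(E\setminus S)-r=\max_B|B\cap S|-\min_B|B\cap S|.$$
The right-hand side does not increase when we admit only the bases that come from $\mathcal N$. Take expectations for $S=S_{1/2}$ and apply Lemma 1 to $\mathcal N$. This gives $2g(1/2)-r\ge2\cdot\frac34d-d=d/2$. By concavity,
$$\frac d2\le\int_0^{1/2}\bigl(g'(x)-g'(1-x)\bigr)\,dx\le3\sigma n+\frac G2=\frac d4+\frac G2.$$
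So $G\ge d/2\ge\alpha n$.

In case (b) we have $g(3\sigma)\le3\sigma n=r/4$, so Lemma 1 gives $g'(3\sigma)\ge3mr/4$. Since $3\sigma\le1/8$, concavity gives $g'(1-3\sigma)\le r/(1-3\sigma)\le8r/7\le4mr/7$. Hence $G\ge5mr/28\ge\alpha n$.

For large $r$ we have $16K/(\alpha n)\le\sigma$, so Lemma 14 applies. Use Lemma 12 with $z:=n\sigma=d/12$, for which $Q\subseteq[0,\sigma]^{K-1}$. We may take a constant $\rho$ and $V=O(n^{1-K})$. This yields $\mathbb E|Y^L|=\Omega(d^{2-\gamma})$.

*Upper bound.* Case (a) follows directly from Theorem 9. In case (b), $n$ may be much larger than $r$, and we show that all efficient bases are correspondingly cheap.

The most expensive efficient basis $\hat B$ is the cheapest basis with the smallest key. In both lexicographic problems it is found by the greedy algorithm that scans $E_1,\dots,E_K$ in this order, each by increasing weight. Hence
$$w(\hat B)\le\int_0^1\bigl(r-\operatorname{rk}\{e\in E_1:w(e)\le x\}\bigr)\,dx.$$
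For $e\in E_i$ put $v(e):=(w(e)+i-1)/K$. These values are independent and uniform on $[0,1]$. The values $\zeta(e):=-\ln(1-v(e))\ge v(e)$ are independent standard exponential variables, and
$$w(\hat B)\le K\int_0^\infty\bigl(r-\operatorname{rk}\{e:\zeta(e)\le x\}\bigr)\,dx.$$
While the integrand equals $j\ge1$, at least $mj$ elements are not spanned. Given the past, the length of this phase is exponential with rate at least $mj$. The integral is thus stochastically dominated by $\Gamma/m$, where $\Gamma$ is a sum of $r$ independent standard exponential variables.

Since $\mathbb E\exp(\Gamma/2)=2^r$, the weight $w(\hat B)$ exceeds $W:=2Kr/m$ with probability at most $2^r\exp(-r)$. Moreover, $nW\le2Kr^2/\beta$. Theorem 9 now gives
$$\mathbb E|Y^L|\le(r+1)^\gamma(9+9nW)^{1-\gamma}+2^r\exp(-r)(r+1)^{K-1}=O(r^{2-\gamma}).\qquad∎$$

Condition (b) covers complete graphs on $v\ge4$ nodes, which have $\lfloor v/2\rfloor$ edge-disjoint spanning trees. It also covers all uniform matroids with $n\ge2r$. Condition (a) covers partition matroids that select from each block a fraction bounded away from $0$ and $1$.

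## 6. Comparison with Numerical Results

Table 1 compares $T(r,K)$ with the averages reported by Klamroth et al. (2023, Tables 1–3 of the arXiv version) for their two largest sizes of nearly complete graphs. We ran no new experiments.

| nodes, edges | $K$ | worst-case bound $\binom{r+K-1}{K-1}$ | reported mean of $\lvert Y^O\rvert$ | $T(r,K)$ |
|---|---|---|---|---|
| 15, 100 | 2 | 15 | 7.90 | 8.00 |
| 20, 180 | 2 | 20 | 10.35 | 10.50 |
| 15, 100 | 3 | 120 | 27.90 | 27.83 |
| 20, 180 | 3 | 210 | 46.55 | 45.33 |
| 15, 100 | 4 | 680 | 63.60 | 65.46 |

*Table 1: Reported sizes of ordinal non-dominated sets and the formula of Corollary 4.*

The formula has no fitted parameter and lies within three percent of each reported value. Exact agreement is not to be expected, since the data are means over 20 or 100 instances with integer weights, which allow ties. In sparser graphs, or with more categories, a category often contains no spanning tree. Then $T(r,K)$ is only an upper bound, and the expectation is given by Corollary 6.

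## 7. Conclusion

The ordinal and the lexicographic matroid problems share a worst-case bound, but from three categories on they differ polynomially on average. For ordinal dominance, the mean size over all rankings is independent of generic weights and is given by an exact formula. For lexicographic dominance, the exponent in Theorem 15 is $2-2^{2-K}$ and stays below $2$. For these matroids and $K\ge3$, the two lexicographic problems therefore account for a vanishing share of the expected number of ordinally non-dominated points.

We have not determined the leading constants for the lexicographic problems. They could explain why (MMPCmax) has more non-dominated points than (MMPCmin) on dense graphs in the published experiments. It also remains open whether $|Y^L|$ is concentrated around its mean.
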